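\documentclass[10pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal F}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[The backward stochastic PDE of utility maximization]
{A short derivation of the backward stochastic PDE for a regular
value function in utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider utility maximization on the positive half-line in an
incomplete market with continuous semimartingale prices. Mania and
Tevzadze showed that a sufficiently regular value function $V$, with
$V_{xx}\neq0$, solves a backward stochastic partial differential
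equation (BSPDE), provided that optimal wealth processes exist and
depend continuously on the initial data. They also characterized the
optimal wealth by a forward SDE and a class $D$ condition. We give a
short self-contained proof of this theorem by evaluating $V$ along
countably many wealth processes whose positions are dense at every time.
We also show that the continuity assumption can be dropped if the left
limits of $V_{xx}$ do not vanish.

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification}: 91G10, 60H15,
93E20.

\noindent{\bf Key words and phrases}: Backward stochastic PDE, value
function, optimality principle, constant proportion strategies.
\end{abstract}

\maketitle

\section{Introduction}

One of the central problems of mathematical finance is that of an
investor with capital $x>0$ and utility function $U$, who wishes
\begin{equation}\label{problem}
\text{to maximize}\quad E\,U\Big(x+\int_0^T\pi_u\,dS_u\Big)
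\end{equation}
over the strategies $\pi$ that keep the wealth nonnegative. Here $S$ is
the discounted price process.

Merton \cite{Me} treated this problem in Markov models by means of the
Bellman equation. In general semimartingale models, optimal strategies
are obtained by convex duality; see Kramkov and Schachermayer \cite{KS}.
Without the Markov property the value function $V(t,x)$ is a random
field, and the Bellman equation becomes a backward stochastic equation,
as in Chitashvili \cite{Ch} and Peng \cite{Pe}. For continuous prices,
Mania and Tevzadze derived this equation for hedging problems in
\cite{MT03} and for problem \eqref{problem} in \cite{MT}.

Let us describe the main result of \cite{MT}, its Theorem 3.1, for one
asset with $dS=dM+\lambda\,d\la M\ra$. Suppose that $V$ is regular in
the sense of Section 2, that $V_{xx}\ne0$, and that optimal wealth
processes exist and are continuous in the initial data. Then
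\[
dV(t,x)=\frac{(\vp_x(t,x)+\lambda_tV_x(t,x))^2}{2V_{xx}(t,x)}\,d\la M\ra_t
+\vp(t,x)\,dM_t+dm(t,x),\qquad V(T,x)=U(x),
\]
where $m(\cdot,x)$ is a local martingale orthogonal to $M$. Furthermore,
a wealth process $X$ is optimal exactly when $V(t,X_t)$ is of class $D$
and
\[
dX_t=-\frac{\vp_x(t,X_t)+\lambda_tV_x(t,X_t)}{V_{xx}(t,X_t)}\,dS_t .
\]

Our aim is a simpler proof of this theorem. The difficulty is that the
optimality principle gives information only along wealth processes,
whereas the equation concerns every fixed $x$. The proof in \cite{MT}
starts a wealth process at each point $(s,x)$, averages over a short
random time interval, and passes to the limit by a differentiation lemma
taken from earlier work. This is done once for each of two inequalities,
and the jumps of the drift are treated separately. A further
approximation lemma \cite[Lemma A.1]{MT} is needed to compute an
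essential infimum over the admissible strategies.

These steps can be replaced by one observation. The relations to be
proved are continuous in $x$, so it suffices to verify them along
\emph{countably many wealth processes whose positions are dense at every
time}. For the Bellman inequality we use the constant proportion
portfolios $y\,\mathcal E(p\cdot S)$ with rational $y$ and $p$. They are
always admissible, and they are dense because they are linear in $y$.
For the equality we use the optimal wealth processes with rational
initial data. The whole argument is in Section 3.

The argument rests on two auxiliary facts, both proved in the appendices.
The first is the classical optimality principle (see El Karoui
\cite{EK}). The second is a criterion for $V(t,X_t)$ to be a local
martingale. It would follow at once from the version of the
It\^o--Ventzell formula stated without proof in
\cite[Proposition 2.2]{MT}, but we derive it from ordinary It\^o
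calculus. No result of \cite{MT} is used. Section 4 is a complement: it
removes the continuity assumption on optimal wealth when the left limits
of $V_{xx}$ do not vanish.

Several devices are borrowed. Constant controls are the usual test for
the Bellman inequality; here we vary their initial capital instead of
their initial time. The completion of the square is as in \cite{MT}.
Convolution in the space variable is a known route to It\^o--Ventzell
formulas; see Krylov \cite{Kr}. The comparison of two wealth processes
with their midpoint, used in Section 4, is familiar from \cite{KS}.

Among later works, \cite{MT16} quotes the theorem and gives conditions
for its hypotheses in complete markets, for utilities on the real line.
El Karoui and Mrad \cite{EM} impose a drift condition of this type on
forward utilities and proceed by verification and stochastic flows. Qiu
\cite{Q} studies viscosity solutions of stochastic Bellman equations. We
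know of no earlier proof of the theorem along the present lines.

\section{Assumptions and two auxiliary facts}

Let $S$ be a continuous $\mathbb R^d$-valued semimartingale on $[0,T]$,
with a filtration $(\F_t)$ that satisfies the usual conditions. We assume
that $S$ is a local martingale under some measure $Q\sim P$. Then
\[
S_t=S_0+M_t+\int_0^td\la M\ra_s\lambda_s,\qquad
\int_0^T\lambda_s'\,d\la M\ra_s\lambda_s<\infty\quad\text{a.s.},
\]
for a continuous local martingale $M$ and a predictable process
$\lambda$. The utility $U(x)=U(\omega,x)$, $x>0$, is increasing in $x$,
with $U'(0+)=\infty$, and we put $U(0)=U(0+)$.

A \emph{wealth process from} $(r,x)$, where $x>0$, is a nonnegative
process $X_t=x+\int_r^t\pi_u\,dS_u$, $t\in[r,T]$, with $\pi$ predictable
and $S$-integrable. We call it \emph{positive} if it never vanishes. The
value function is
\[
V(r,x)=\esssup_X E\big(U(X_T)\mid\F_r\big),
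\]
where $X$ runs over the wealth processes from $(r,x)$. A process
attaining the supremum is called \emph{optimal}, and so is its strategy.
We keep the labels that the hypotheses have in \cite{MT}.

\smallskip
{\bf B1)} $V(0,x)<\infty$ for some $x$.

{\bf B2)} For each $\omega$, the function $U(\omega,\cdot)$ is strictly
concave and of class $C^2$.

{\bf B3)} From every $(r,x)$ there is an optimal wealth process
$X^*(r,x)$, with strategy $\pi^*(r,x)$.
\smallskip

We write $V\in\mathcal V^{1,2}$ if each $V(\cdot,x)$, $x>0$, is a special
semimartingale,
\begin{equation}\label{dec}
V(t,x)=V(0,x)+A(t,x)+\int_0^t\vp(s,x)\,dM_s+m(t,x),
\end{equation}
with $A(\cdot,x)$ predictable of finite variation and $m(\cdot,x)$ a
local martingale strongly orthogonal to $M$, and if the following
conditions hold.

\smallskip
{\bf C1)} $dA(t,x)=a(t,x)\,dK_t$ and $d\la M\ra_t=\nu_t\,dK_t$, where $K$
is predictable and increasing, $\nu$ is predictable and bounded, and $a$
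is measurable and predictable for each $x$.

{\bf C2)} $V(t,\cdot)$ is of class $C^2$ for all $(\omega,t)$.

{\bf C3)} $\vp$ has a derivative $\vp_x$ in $x$, and $V_x(\cdot,x)$ has a
decomposition of the form \eqref{dec} with integrand $\vp_x(\cdot,x)$.

{\bf C4)} Each $V_{xx}(\cdot,x)$ is right-continuous with left limits.

{\bf C5)} $a$, $\vp$ and $\vp_x$ are continuous in $x$ for
$\mu^K$-almost all $(\omega,t)$, where $\mu^K=P(d\omega)\,dK_t(\omega)$.

{\bf C6)} $E\int_0^T\sup_{x\in I}(|a|+|\vp|^2+|\vp_x|^2)(t,x)\,dK_t<\infty$
for every compact $I\subset(0,\infty)$.

\begin{rem}\label{conv}
We make explicit some conventions that are tacit in \cite{MT}. The
$\sigma$-field $\F_0$ is trivial and $U(x)$ is integrable for each $x>0$.
The derivative $V_{xx}$, by which both equations divide, does not vanish.
A solution of the forward equation takes its values in $(0,\infty)$,
where the coefficient is defined.
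\end{rem}

From now on we assume B1)--B3), $V\in\mathcal V^{1,2}$ and these
conventions. Then $U(X_T)^+$ is integrable for every wealth process from
$(r,x)$, because $U(X_T+1)$ is at least $U(1)$ and has mean at most
$V(0,x+1)$.

The abbreviation ``a.e.'' refers to $\mu^K$ on $\Omega\times(0,T]$. We
write $(p,q)_{\nu_t}=p'\nu_tq$ and $|p|^2_{\nu_t}=p'\nu_tp$. Since
$\la M\ra$ is continuous, the measure $\nu\,dK$ has no atoms, and optional
processes may serve as integrands for $S$. For $p\in\mathbb R^d$ put
\[
H(t,x,p)=a(t,x)+\big(p,\,\vp_x(t,x)+\lambda_tV_x(t,x)\big)_{\nu_t}
+\tfrac12V_{xx}(t,x)\,|p|^2_{\nu_t}.
\]

\begin{prop}[Optimality principle]\label{opt}
\leavevmode

{\rm a)} Almost surely, $V(t,\cdot)$ is nondecreasing and concave for all
$t$. In particular, $V_{xx}<0$.

{\rm b)} If $X$ is a positive wealth process from $(r,x)$, then
$V(t,X_t)$ is right-continuous, has integrable positive part, and
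satisfies $V(s,X_s)\ge E(V(t,X_t)\mid\F_s)$ for $r\le s\le t$.

{\rm c)} A wealth process $X$ is optimal if and only if it is positive
and $V(t,X_t)$ is a martingale.
\end{prop}

\begin{prop}\label{drift}
Let $X$ be a positive wealth process from $(r,x)$ with strategy $\pi$.
Then $H(t,X_t,\pi_t)\le0$ a.e.\ on $(r,T]$. Equality holds a.e.\ on
$(r,T]$ if and only if $V(t,X_t)$ is a local martingale on $[r,T]$.
\end{prop}

The proofs are given in Appendices A and B.

\section{Derivation of the BSPDE and of the forward equation}

Define
\[
\hat\pi(t,x)=-\frac{\vp_x(t,x)+\lambda_tV_x(t,x)}{V_{xx}(t,x)},\qquad
g(t,x)=\frac{|\vp_x(t,x)+\lambda_tV_x(t,x)|^2_{\nu_t}}{2V_{xx}(t,x)} .
\]
Completing the square gives
\begin{equation}\label{square}
H(t,x,p)=(a-g)(t,x)+\tfrac12V_{xx}(t,x)\,|p-\hat\pi(t,x)|^2_{\nu_t}.
\end{equation}
By C2) and C5), for a.e.\ $(\omega,t)$ the function $H$ is continuous in
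$(x,p)$ and $a-g$ is continuous in $x$. The remaining hypothesis of
\cite{MT} is

\smallskip
{\bf C*)} Almost surely, for each $t$, the map $(s,x)\mapsto X^*_t(s,x)$
is continuous on $[0,t]\times(0,\infty)$.

\begin{thm}[{\cite[Theorem 3.1]{MT}}]\label{main}
Assume {\rm B1)--B3)}, {\rm C*)} and $V\in\mathcal V^{1,2}$, with the
conventions of Remark \ref{conv}. Then, almost surely,
$A(t,x)=\int_0^tg(s,x)\,dK_s$ for all $t$ and $x$. Thus $V$ solves the
BSPDE
\begin{equation}\label{bspde}
\begin{split}
V(t,x)=V(0,x)&+\frac12\int_0^t
\frac{(\vp_x(s,x)+\lambda_sV_x(s,x))'}{V_{xx}(s,x)}\,d\la M\ra_s\,
(\vp_x(s,x)+\lambda_sV_x(s,x))\\
&+\int_0^t\vp(s,x)\,dM_s+m(t,x),\qquad V(T,x)=U(x).
\end{split}
\end{equation}
A wealth process $X$ from $(0,x)$ is optimal if and only if $V(t,X_t)$ is
of class $D$ and
\begin{equation}\label{sde}
X_t=x-\int_0^t\frac{\vp_x(s,X_s)+\lambda_sV_x(s,X_s)}{V_{xx}(s,X_s)}\,dS_s .
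\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: $a\le g$.} The process $X=y\,\mathcal E(p\cdot S)$ is a
positive wealth process from $(0,y)$ with strategy $pX$. By Proposition
\ref{drift}, outside a single $\mu^K$-null set,
\[
H\big(t,\;y\,\mathcal E_t(p\cdot S),\;p\,y\,\mathcal E_t(p\cdot S)\big)\le0
\qquad\text{for all rational }y>0\text{ and }p\in\mathbb Q^d.
\]
For fixed $(\omega,t,p)$ the points $y\,\mathcal E_t(p\cdot S)$ are dense
in $(0,\infty)$. By continuity, $H(t,x,px)\le0$ for all $x>0$, first for
rational $p$ and then for all $p$. Taking $px=\hat\pi(t,x)$ in
\eqref{square}, we find that, a.e., $a(t,x)\le g(t,x)$ for all $x$.

\emph{Step 2: optimal processes.} Let $X$ be optimal from $(r,x)$, with
strategy $\pi$. By Proposition \ref{opt}, $X$ is positive and $V(t,X_t)$
is a martingale, hence of class $D$. By Proposition \ref{drift},
$H(t,X_t,\pi_t)=0$ a.e.\ on $(r,T]$. Both terms on the right of
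\eqref{square} are nonpositive, so both vanish:
\begin{equation}\label{along}
(a-g)(t,X_t)=0,\qquad|\pi_t-\hat\pi(t,X_t)|_{\nu_t}=0
\qquad\text{a.e.\ on }(r,T].
\end{equation}
An integral $\theta\cdot S$ has quadratic variation
$\int|\theta|_\nu^2\,dK$ and drift $\int(\theta,\lambda)_\nu\,dK$, so it
vanishes exactly when $|\theta|_\nu=0$ a.e. For $r=0$ the second equality
in \eqref{along} is therefore equivalent to \eqref{sde}.

\emph{Step 3: $a=g$.} By \eqref{along}, outside a single $\mu^K$-null set,
\begin{equation}\label{rational}
(a-g)\big(t,X^*_t(r,x)\big)=0
\qquad\text{for all rational }r\in[0,t)\text{ and }x>0.
\end{equation}
Let $r\uparrow t$. By C*), $X_t^*(r,x)\to X^*_t(t,x)=x$. Hence
$a(t,x)=g(t,x)$ for rational $x$, and by continuity for all $x$.
Substitution in \eqref{dec} gives \eqref{bspde}; the terminal condition
holds by the definition of $V$.

\emph{Step 4: sufficiency.} Suppose that a wealth process $X$ with
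strategy $\pi$ solves \eqref{sde}. Then
$|\pi_t-\hat\pi(t,X_t)|_{\nu_t}=0$ a.e., so $H(t,X_t,\pi_t)=0$ a.e.\ by
\eqref{square} and Step 3. By Proposition \ref{drift}, $V(t,X_t)$ is a
local martingale. If it is of class $D$, it is a martingale, and $X$ is
optimal by Proposition \ref{opt}.
\end{proof}

\begin{rem}
Neither this proof nor the appendices use C4) or the semimartingale
property of $V_x$ in C3).
\end{rem}

\section{The theorem without condition C*)}

This section is not needed for Theorem \ref{main}.

\begin{thm}\label{noC}
Assume {\rm B1)--B3)} and $V\in\mathcal V^{1,2}$, with the conventions of
Remark \ref{conv}, and suppose that
\begin{equation}\label{left}
V_{xx}(t-,x)\ne0\quad\text{a.e., for each }x>0.
\end{equation}
Then the conclusions of Theorem \ref{main} hold without {\rm C*)}.
\end{thm}

\begin{proof}
Condition C*) was used only in Step 3. Fix rationals $0<\eta<x$. In view
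of \eqref{rational}, it suffices to show that for a.e.\ $(\omega,t)$ there
is a rational $r<t$ with $|X_t^*(r,x)-x|\le\eta$. Put
\[
J(t,y)=2V\big(t,\tfrac{x+y}2\big)-V(t,x)-V(t,y)\ge0,\qquad
\gamma_t=J(t,x-\eta)\wedge J(t,x+\eta).
\]
Taylor's formula gives
\begin{equation}\label{second}
2V(t,y)-V(t,y+\delta)-V(t,y-\delta)
=\int_{-\delta}^{\delta}(\delta-|z|)\,|V_{xx}(t,y+z)|\,dz .
\end{equation}
Hence $\gamma_{t-}>0$ a.e., by \eqref{left}, Fubini's theorem and Fatou's
lemma. It remains to show that the predictable set
\[
B=\{(\omega,t):\ t>0,\ \gamma_{t-}>0,\ |X^*_t(r,x)-x|>\eta
\text{ for all rational }r<t\}
\]
is evanescent.

If it is not, the predictable section theorem \cite[Chapter IV]{DM} gives
a predictable time $\sigma$ such that $P(\sigma\le T)>0$ and
$(\omega,\sigma(\omega))\in B$ on $\{\sigma\le T\}$. Let $(\sigma_n)$
announce $\sigma\wedge T$. Round $\sigma_n$ up to a stopping time $r_n$
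with finitely many values, each rational or equal to $T$, so finely that
$P(r_n\ge\sigma\wedge T)\le2^{-n}$. Let $X^n$ equal $x$ until $r_n$ and
$X^*(r_n,x)$ afterwards, and let $\tau_n=\inf\{t:|X^n_t-x|=\eta\}$.

By Proposition \ref{opt}, the process
\[
J(t,X^n_t)+V(t,x)=2V\big(t,\tfrac{x+X^n_t}2\big)-V(t,X^n_t)
\]
is a supermartingale: it equals $V(t,x)$ until $r_n$, and afterwards it
is a supermartingale minus a martingale. The numbers $v_n=EV(\sigma_n,x)$
decrease to a finite limit $v$. For $k\ge n$, optional stopping at
$\sigma_n\le\tau_n\wedge\sigma_k$ gives
\[
E(\gamma_{\tau_n};\ \tau_n\le\sigma_k)
\le v_n-EV(\tau_n\wedge\sigma_k,x)\le v_n-v .
\]
Letting $k\to\infty$, we get
$E(\gamma_{\tau_n};\ \tau_n<\sigma\wedge T)\le v_n-v\to0$. But a.s.\ on
$\{\sigma\le T\}$ we have $r_n<\sigma$ for large $n$, and then
$\sigma_n\le\tau_n<\sigma$ by the definition of $B$. So
$\gamma_{\tau_n}\to\gamma_{\sigma-}>0$ on this event, which contradicts
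Fatou's lemma.
\end{proof}

\begin{rem}
By C4), condition \eqref{left} is automatic if $K$ is continuous. For
general $K$ it is presupposed in \cite[Proposition 3.1]{MT}, where
$V_{xx}(t-,x)$ is a denominator $\mu^K$-a.e. The wording of C*) in
\cite{MT} could also be read as letting the exceptional set depend on
$t$. Under \eqref{left}, Theorem \ref{noC} covers that reading too.
\end{rem}

\appendix

\section{Proof of Proposition \ref{opt}}

a) Adding a positive constant to a wealth process, or taking a convex
combination of two, gives a wealth process. Applied to optimal processes,
this yields the monotonicity and concavity inequalities a.s.\ for fixed
arguments. They extend from a countable dense set of arguments by
right-continuity in $t$ and continuity in $x$.

b) If $y<X_t<y'$ with $y,y'$ rational, then
$V(u,y)\le V(u,X_u)\le V(u,y')$ for $u$ near $t$. This gives
right-continuity.

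Fix $\delta>0$. Round $X_s+2\delta$ and $X_t$ up to multiples $\xi$ and
$\zeta$ of $\delta$. Start at time $s$ with capital $\xi$, follow the
strategy of $X$ until $t$, and then follow $\pi^*(t,\zeta)$. The wealth is
at least $X+2\delta$ on $[s,t]$, and hence at least $X^*(t,\zeta)+\delta$
on $[t,T]$. Its terminal value $W$ satisfies $U(W)\ge U(\delta)$. Arguing
separately on each of the countably many level sets of $\xi$ and $\zeta$,
we obtain
\[
V(s,\xi)\ge E(U(W)\mid\F_s),\qquad
E(U(W)\mid\F_t)\ge V(t,\zeta)\ge V(t,X_t).
\]
For $s=r$ the capital $\xi$ is constant and $EU(W)\le V(0,\xi)<\infty$, so
$V(t,X_t)^+$ is integrable. For general $s$, combine the two inequalities
and let $\delta\to0$.

c) If $X$ is positive and $V(t,X_t)$ is a martingale, then
$V(r,x)=E(U(X_T)\mid\F_r)$, so $X$ is optimal. Conversely, let $X$ be
optimal. Then $EU(X_T)=EV(r,x)\ge EU(x)$, so $U(X_T)$ is integrable. For
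$0<\theta<1$ the quotient
\[
\theta^{-1}\big[U((1-\theta)X_T+\theta x)-U(X_T)\big]
\]
has nonpositive mean and is at least $U(x)-U(X_T)$. As $\theta\to0$ it
tends to $+\infty$ on $\{X_T=0\}$. By Fatou's lemma, $X_T>0$ a.s. Since
$X$ is a nonnegative $Q$-supermartingale, it is positive throughout. By
b), $V(t,X_t)$ is a supermartingale with the same mean at $r$ and at $T$,
hence a martingale. \qed

\section{Proof of Proposition \ref{drift}}

Write $h_t=H(t,X_t,\pi_t)$. By localization, it suffices to work on
$[r,\tau]$, where $\tau$ is a stopping time such that on this interval
\begin{itemize}
\item $X$ stays in some $[\alpha,\beta]\subset(0,\infty)$, and
$\int_r^\tau(|\pi|_\nu^2+|\lambda|^2_\nu)\,dK$ is bounded;
\item $|V(t,y)|$ and $V_x(t,y)$ are bounded by one integrable random
variable $\Xi$ for all $y\in I=[\alpha/2,2\beta]$.
\end{itemize}
The second property can be arranged because, by monotonicity and
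concavity, both quantities are at most a constant times
$|V(t,\alpha/4)|+|V(t,2\beta)|$, whose running supremum is locally
integrable. Below, all processes are stopped at $\tau$ and time integrals
start at $r$.

For $|z|\le\alpha/2$, Proposition \ref{opt} applied to
$X_{t\wedge\tau}+z$ shows that $Z^z_t=V(t,X_t+z)$ is a supermartingale. We
have $|Z^z|\le\Xi$ and $|Z^z-Z^0|\le|z|\,\Xi$. Let $D^z$ be the increasing
process in its Doob--Meyer decomposition, and put $D=D^0$. Then
$ED^z_\tau=E(Z^z_r-Z^z_\tau)\to ED_\tau$ as $z\to0$.

\smallskip
\emph{The inequality.} Let $\rho\le1$ be a smooth even probability density
supported in $[-1,1]$. Put $\rho_\ve(z)=\rho(z/\ve)/\ve$, where
$\ve\le\alpha/4$ tends to zero along a sequence, and define
\[
Y^\ve_t=\int Z_t^z\rho_\ve(z)\,dz=\int V(t,y)\rho_\ve(y-X_t)\,dy,\qquad
h^\ve_t=\int H(t,X_t+z,\pi_t)\rho_\ve(z)\,dz .
\]
By continuity, $h^\ve\to h$ a.e. For fixed $y$, It\^o's product rule shows
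that $V(t,y)\rho_\ve(y-X_t)$ is a local martingale plus the $dK$-integral
of
\[
a(t,y)\,\rho_\ve-\big(\pi_t,\,\vp(t,y)+\lambda_tV(t,y)\big)_{\nu_t}\rho'_\ve
+\tfrac12V(t,y)\,|\pi_t|^2_{\nu_t}\,\rho_\ve'',
\]
where the kernel and its derivatives are evaluated at $y-X_t$. By C6) and
the choice of $\tau$, these local martingales are bounded by an integrable
random variable, uniformly in $y\in I$, and they vanish for other $y$. So
they are martingales, and by Fubini's theorem so is their integral in $y$.
Integrating by parts in $y$, we conclude that
\begin{equation}\label{avg}
Y^\ve-\int h^\ve\,dK\quad\text{is a martingale.}
\end{equation}
As an average of supermartingales, $Y^\ve$ is a supermartingale. Hence
$h^\ve\le0$, and therefore $h\le0$, a.e.

\smallskip
\emph{If $V(t,X_t)$ is a local martingale, then $h=0$.} In this case
$D=0$. By Fatou's lemma and \eqref{avg},
\[
E\int_r^\tau|h|\,dK\le\lim_{\ve\to0}E(Y^\ve_r-Y^\ve_\tau)=ED_\tau=0.
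\]

\emph{If $h=0$, then $V(t,X_t)$ is a local martingale.} We must show that
$D=0$. No locally uniform bound on $V_{xx}$ is assumed, so we cannot
simply pass to the limit in \eqref{avg}. We truncate by means of
\[
\Gamma^\ve=(Z^0-Y^\ve)+(2Z^0-Z^{2\ve}-Z^{-2\ve}).
\]
Both brackets are nonnegative by concavity, and
$\limsup_{\ve\to0}\ve^{-2}\Gamma^\ve_t<\infty$ for every $t$ by C2). By
Taylor's formula \eqref{second}, the second bracket is at least
$\ve^2\int|V_{xx}(t,X_t+z)|\rho_\ve(z)\,dz$. Since $\nu\,dK$ has no atoms,
it follows that
\begin{equation}\label{dom}
|h^\ve_t|\le F_t+\tfrac12\,\ve^{-2}\,\Gamma^\ve_{t-}\,|\pi_t|_{\nu_t}^2
\quad\text{a.e.},
\end{equation}
where
$F=\sup_I|a|+|\pi|_\nu\big(\sup_I|\vp_x|_\nu+\Xi\,|\lambda|_\nu\big)$ is
$\mu^K$-integrable on $(r,\tau]$.

At the atoms of $K$ we have $\nu=0$, and so $|h^\ve|\le F$. For every
predictable time $\sigma$, dominated convergence therefore gives
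\[
E\Delta D_\sigma=-E\Delta Z^0_\sigma=-\lim_{\ve\to0}E\Delta Y^\ve_\sigma
=-\lim_{\ve\to0}E(h^\ve_\sigma\Delta K_\sigma)=0,
\]
where jumps outside $(r,\tau]$ count as zero. Thus the predictable process
$D$ is continuous.

For a concave function $f$ with left derivative $f'$ and a semimartingale
$\Gamma$, the process $f(\Gamma)-\int f'(\Gamma_-)\,d\Gamma$ is decreasing
\cite[Chapter IV, Theorem 66]{Pr}. Apply this to $\Gamma^\ve\ge0$ and
$f(u)=u\wedge n\ve^2$, and take expectations. The martingale part of
$\Gamma^\ve$ has an integrable supremum, so it contributes nothing. With
$G=\{\Gamma^\ve_-\le n\ve^2\}$ we obtain
\[
3\,E\int_r^\tau1_G\,dD\le n\ve^2+E\int_r^\tau1_G\,|h^\ve|\,dK
+ED^{2\ve}_\tau+ED_\tau^{-2\ve}.
\]
Let $\ve\to0$ with $n$ fixed. The integral on the right tends to zero by
\eqref{dom} and dominated convergence. Fatou's lemma and the continuity of
$D$ then give
\[
3\,E\int_r^\tau1_{\{\limsup_{\ve}\ve^{-2}\Gamma^\ve_t<n\}}\,dD_t
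\le2\,ED_\tau .
\]
Letting $n\to\infty$ yields $3\,ED_\tau\le2\,ED_\tau<\infty$. Hence $D=0$.
\qed

\end{document}
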